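# When can all the neurons learn together? A dichotomy for online deflation networks in linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify a family of hierarchical learning rules for linear discriminant analysis when all $k$ neurons learn at once from Gaussian samples with a common step size. The family contains the four algorithms of Demir and Ozmehmet (2005). One scalar function, the *leak*, decides the outcome. If it vanishes, a network started near the solution settles after polynomially many samples, provided the inputs are suitably scaled and the leading eigenvalues are separated and lie in a fixed interval. If it does not vanish, the network fails on certain problems with bounded condition numbers and eigenvalue gaps of order $1/k$. For any initial state and any deterministic non-summable step sizes, it is unlikely to settle to inverse-polynomial accuracy while the step size is at least $2^{-k}$. The four algorithms are of the second kind. One additional local term moves each of them to the first kind.

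*Keywords:* Linear discriminant analysis; Generalized eigenvalue problem; Online local learning; Deflation; Sample complexity

## 1. Introduction

Linear discriminant analysis (LDA), which goes back to Fisher (1936), seeks directions in which the between-class scatter $A=S_b$ is large relative to the total scatter $B=S_m$. These are the leading solutions of the generalized eigenvalue problem $Ae=\lambda Be$. Principal component analysis (PCA) is the case where $B$ is a multiple of the identity.

A standard online method assigns one neuron to each eigenvector and lets every neuron deflate the earlier ones. Sanger (1989) and Kung et al. (1994) developed such networks for PCA. Networks for the generalized problem were given by Chatterjee and Roychowdhury (1997), Xu et al. (1998), and Demir and Ozmehmet (2005). The last authors analysed one neuron under the assumption that its predecessors had converged. In simulations they found that the neurons could also converge together, with fluctuations that grew along the hierarchy. They also sought the difference between the convergence properties of the standard and generalized problems.

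Later work has not, to our knowledge, determined the cost of learning together. Gemp et al. (2023) proved asymptotic convergence of a parallel hierarchical method. Bhatia et al. (2018) obtained finite-sample rates for one generalized eigenvector. For PCA, Liao et al. (2024) gave upper bounds, exponential in $k$, on error propagation in sequential deflation, and Liao et al. (2025) proved convergence of a parallel version. Leen (1991) and Lipshutz and Lipshutz (2026) studied the stability of laterally connected PCA networks.

In this work we give a necessary and sufficient condition for a deflation rule, in the class of Section 2.3, to settle from a nearby start with polynomially many samples. The mechanism is as follows. An error of neuron $i$ along a later eigenvector $e_j$ makes neuron $j$ move in order to remain decorrelated. In PCA the disturbance ends there. In LDA the movement has components along still later eigenvectors, so the disturbance is passed on. We construct well-conditioned problems on which it grows geometrically, although the solution is asymptotically stable. The lower bound holds for the nonlinear stochastic algorithms, includes vanishing step sizes, and has a version for stored scatter matrices.

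Growth along a chain of stable units is known as string instability in control (Swaroop and Hedrick, 1996) and as convective noise amplification in physics (Deissler, 1985). Our remedy applies the principle of Neyman orthogonality from statistics (see Chernozhukov et al., 2018).

Section 2 describes the rules, Section 3 states and proves the dichotomy, Section 4 applies it, and Section 5 concludes.

## 2. Learning algorithms

Let $A\succeq0$ and $B\succ0$ be $n\times n$ matrices. Choose $E=[e_1,\dots,e_n]$ with
$$E^TBE=I_n,\qquad E^TAE=\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n).$$
The Gram matrix $N=E^TE$ has the same eigenvalues as $B^{-1}$. The coordinate vectors are denoted by $u_i$, and $|\cdot|$ is the Euclidean or Frobenius norm.

Fix a nondegenerate compact interval $I\subset(0,1)$ and $k<n$. We call $(A,B)$ *admissible with gap $\delta$* if
$$\|B\|\le\tfrac12,\qquad \lambda_j\in I,\qquad \lambda_j-\lambda_{j+1}\ge\delta\quad(j\le k).$$
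The first condition can be met by rescaling the data.

Throughout, $c$ and $C$ are positive constants depending only on the rule and $I$. The letter $R$ denotes a quantity bounded by a polynomial in $n$, $\|B^{-1}\|$ and $1/\delta$. All three may change from line to line.

### 2.1. Error correction and Hebbian rules

Neuron $j$ has feedforward weights $w_j$ and possibly lateral weights $a_{ij}$, $i<j$. Put $\sigma_j=w_j^TAw_j$ and $\tilde w_j=w_j-\sum_{i<j}a_{ij}w_i$. The mean dynamics of Algorithms 1–4 of Demir and Ozmehmet (2005), with the deflation term in the first taken with a minus sign, are
$$\dot w_j=Aw_j-\sigma_jBw_j-\sum_{i<j}Aw_i\,(w_i^TAw_j)/\sigma_i, \tag{1}$$
$$\dot w_j=Aw_j-\sigma_jBw_j-\sum_{i<j}Bw_i\,(w_i^TAw_j), \tag{2}$$
$$\dot w_j=A\tilde w_j-\sigma_jBw_j,\qquad \dot a_{ij}=w_i^TAw_j-\sigma_ia_{ij}, \tag{3}$$
$$\dot w_j=A\tilde w_j-(\tilde w_j^TA\tilde w_j)Bw_j,\qquad \dot a_{ij}=w_i^TA\tilde w_j-(\tilde w_j^TA\tilde w_j)a_{ij}. \tag{4}$$
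Rule (2) is that of Chatterjee and Roychowdhury (1997).

We also allow each neuron to keep an eigenvalue estimate obeying $\dot{\hat\lambda}_j=\sigma_j-\hat\lambda_j$. In (1) we use $\hat\lambda_i$ as the denominator.

### 2.2. Online algorithms

At step $t$ the network receives $\xi_t$, which consists of a fixed number of fresh independent vectors $g\sim\mathcal N(0,A)$ and $h\sim\mathcal N(0,B)$. With $x_t$ denoting its state, the update is
$$x_{t+1}=x_t+\eta_tF(x_t,\xi_t). \tag{5}$$
For (2)–(4), $F$ is obtained by replacing $A$ with $gg^T$ and $B$ with $hh^T$. Rule (1) uses two independent copies of $g$.

Write $\Theta=(A,B)$ and $\bar F(x;\Theta)=\mathbb E F(x,\xi)$. A second implementation receives one pair $(g,h)$ per step and stores the average $\Theta_t$ of the first $t$ pairs $(gg^T,hh^T)$. Its update is
$$x_{t+1}=x_t+\eta\,\bar F(x_t;\Theta_t). \tag{6}$$

### 2.3. A general class of rules

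The *solution* is the state $w_j=e_j$, $a_{ij}=0$, $\hat\lambda_j=\lambda_j$. Write
$$w_j=e_j+\sum_lZ_{lj}e_l,$$
and let $z_j$ be column $j$ of $Z$. Let $y_{ij}$ be $a_{ij}$ or $\lambda_ia_{ij}$, according to the rule. We use the coordinates $x=(Z,y,\hat\lambda-\lambda)$, omitting absent variables. Thus $|x|$ is the error of the whole network.

A *deflation rule* is an update $F$ with the following properties.

**(R1) Hierarchy and consistency.** The update of neuron $j$ depends only on the samples and on neurons $1,\dots,j$. Its mean vanishes at the solution whenever $\lambda_1,\dots,\lambda_k$ are simple and lie in $I$.

**(R2) Regularity.** $F$ is a polynomial of fixed degree in $\xi$. For admissible pairs, its coefficients and their first two derivatives in $x$ are bounded by $R$ on a ball $|x|\le1/R$.

**(R3) Pairwise deflation.** The linearization $\dot x=Jx$ of the mean dynamics consists of the linearized equation for $\hat\lambda$, if present, and
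$$\begin{aligned}
N\dot z_j&=(\Lambda-\lambda_jI_n)z_j-2\lambda_jZ_{jj}u_j-\sum_{i<j}y_{ij}u_i,\\
\tau\dot y_{ij}&=\mu Z_{ij}+\nu Z_{ji}-y_{ij}.
\end{aligned}\tag{7}$$
Here $\tau,\mu,\nu$ are evaluated at $(\lambda_i,\lambda_j)$. They are Lipschitz functions on the closed set $\{(\lambda,\lambda')\in I^2:\lambda\ge\lambda'\}$, on which
$$\mu>\lambda-\lambda',\qquad \mu\tau\le1.$$
Either $\tau>0$ everywhere, or $\tau\equiv0$. In the latter case $y$ is computed instantaneously and is not part of the state.

The first inequality says that deflation keeps a positive strength as eigenvalues approach each other. The second says that lateral learning is not too slow. Section 4 verifies (R1)–(R3) for (1)–(4).

The *leak* of the rule is
$$\vartheta(\lambda)=\nu(\lambda,\lambda)/\mu(\lambda,\lambda).$$
The rule is *leak-free* if $\vartheta\equiv0$ on $I$, and *leaky* otherwise.

## 3. The convergence analysis

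We assume a deflation rule, Gaussian samples as in Section 2.2, and deterministic positive step sizes shared by all variables. No neuron is assumed to have converged.

**Theorem 1.**

**(a)** *Suppose the rule is leak-free, or $AB=BA$. For every admissible pair there are steps $\eta_t=R_1/(t+R_2)$, with $R_1,R_2\le R$, for which (5), started from any $|x_0|\le1/R$, satisfies*
$$\mathbb P\Big(\sup_{t'\ge t}|x_{t'}|>\varepsilon\Big)\le0.01+\frac{R}{t\varepsilon^2}\qquad(t\ge1,\ \varepsilon>0).$$

**(b)** *Suppose the rule is leaky. There is a constant $C$ such that, for every large even $k$, there is an admissible pair with the following properties. The dimension is $n=2k$, the eigenvalues are equally spaced with $\delta\ge1/(Ck)$, and $A$, $B$, $B-A$ have spectra in $[1/C,1/2]$. With $\varepsilon=k^{-C}$, and for every initial state:*

1. *If $\sum_t\eta_t=\infty$, then at every $t$ with $\eta_t\ge2^{-k}$ the algorithm (5) satisfies*
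$$\mathbb P\Big(\sup_{t'\ge t}|x_{t'}|\le\varepsilon\Big)\le\frac1k,\qquad \sup_{t'\ge t}\mathbb E|x_{t'}|^2\ge\varepsilon^{10}. \tag{8}$$
2. *If $\eta\le\varepsilon$, then the algorithm (6) satisfies the first inequality in (8) whenever $\varepsilon^{-4}/\eta\le t\le2^k$.*

For example, with $\eta_t=(t+t_0)^{-a}$, $0<a\le1$ and $t_0$ polynomial in $k$, a leaky rule needs exponentially many samples to settle. This holds even if it starts at the exact solution.

### 3.1. The response of one neuron

Let $\operatorname{Re}s\ge0$. Eliminating $y$ from $(s-J)x=x^0$ gives
$$K_j(s)z_j=f_j-Q_j(s)v_j,\qquad K_j(s)=sN+D_j(s). \tag{9}$$
The *input* $v_j=\sum_{i<j}Z_{ji}u_i$ collects the errors of earlier neurons along $e_j$. The source $f_j$ is bounded by $C\|N\|$ times the part of $x^0$ belonging to neuron $j$. It equals $Nz_j^0$ if $y^0=0$. The matrices $D_j,Q_j$ are diagonal, with
$$(D_j)_{ll}=\begin{cases}\lambda_j-\lambda_l+\dfrac{\mu}{1+\tau s},&l<j,\\ 2\lambda_j,&l=j,\\ \lambda_j-\lambda_l,&l>j,\end{cases}
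\qquad
(Q_j)_{ll}=\begin{cases}\dfrac{\nu}{1+\tau s},&l<j,\\0,&l\ge j.\end{cases}$$
The first $j$ diagonal entries of $D_j(0)$ are at least $c$, and the others are at least $\delta$. The variables $y$ and $\hat\lambda-\lambda$ are recovered from $Z$ and $x^0$ by bounded maps, so it suffices to estimate $Z$.

**Lemma 1.** *For admissible pairs and $\operatorname{Re}s\ge0$,*
$$|z^*K_j(s)z|\ge\tfrac15\big(|s|\,z^*Nz+z^*D_j(0)z\big).$$
*In particular, all eigenvalues of $J$ have negative real part.*

*Proof.* For $a,a'\ge0$ we have $|sa+a'|\ge(|s|a+a')/\sqrt2$. Since $\mu\tau\le1$, we also have $\|D_j(s)-D_j(0)\|\le|s|$. Now use $N\succeq2I_n$ and $1/\sqrt2-1/2>1/5$. Each $K_j(s)$ is therefore invertible, and (9) is triangular in $j$. □

Put $M_j=-K_j^{-1}Q_j$. Take $s=\mathrm i\omega$ with $\omega>0$, and let $z=M_jv$ with $|v|\le1$. Since $Q_jv$ is supported on indices below $j$, Lemma 1 gives
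$$|z_{\le j}|^2+\omega\,z^*Nz\le C. \tag{10}$$
The rows $l>j$ of $K_jz=-Q_jv$ give
$$z_{>j}=-\big(N_{>j,>j}+s^{-1}\operatorname{diag}(\lambda_j-\lambda_l)\big)^{-1}N_{>j,\le j}\,z_{\le j}. \tag{11}$$
The inverse has norm at most $1/2$, because the added diagonal is imaginary. Hence $\|M_j\|\le C\|N\|$. Resolvent bounds for $\omega\le0$ will follow by conjugation and continuity.

We shall also use a standard Lyapunov construction.

**Lemma 2.** *Suppose that $J$ and all $(\mathrm i\omega-J)^{-1}$ have norm at most $R$ in a Hilbert norm $|\cdot|_*$. Then*
$$\|x\|^2=\int_0^\infty|e^{TJ}x|_*^2\,dT$$
*defines a Hilbert norm within a factor $R$ of $|\cdot|_*$, and $2\langle x,Jx\rangle\le-\|x\|^2/R$.*

*Proof.* The upper bound follows from Plancherel's theorem, using the bound $2/|\omega|$ on the resolvent when $|\omega|\ge2\|J\|_*$. The lower bound follows from $|e^{TJ}x|_*\ge e^{-RT}|x|_*$. Differentiation gives $2\langle x,Jx\rangle=-|x|_*^2$. □

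### 3.2. Proof of Theorem 1(a)

We first show that the resolvent is bounded by $R$ on the imaginary axis.

If $AB=BA$, we may take $N$ diagonal. The entries $Z_{lj}$ with $l>j$ then depend only on $f_j$. Since $\|K_j^{-1}\|\le C/\delta$, equation (9) gives the bound.

Suppose instead that the rule is leak-free. Put $\Gamma_{ij}=\lambda_i-\lambda_j$. Then $|\nu(\lambda_i,\lambda_j)|\le C\Gamma_{ij}$. For $\mathcal E_j=z_j^*D_j(0)z_j$, Lemma 1 and Cauchy–Schwarz give
$$\mathcal E_j\le\frac C\delta|f_j|^2+C_1\sum_{i<j}\Gamma_{ij}^2|Z_{ji}|^2,\qquad \sum_{j>i}\Gamma_{ij}|Z_{ji}|^2\le\mathcal E_i.$$
Multiply the first inequality by $e^{2C_1\lambda_j}$ and sum over $j$. Since $C_1\Gamma e^{-2C_1\Gamma}\le1/2$, the second inequality gives
$$\sum_je^{2C_1\lambda_j}\mathcal E_j\le\frac C\delta|f|^2+\frac12\sum_ie^{2C_1\lambda_i}\mathcal E_i.$$
Thus $|Z|\le C|f|/\delta$, as required.

Use the norm of Lemma 2. By (R2), there are $\varrho,\kappa\ge1/R$ such that, when $\|x_t\|\le\varrho$,
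$$\mathbb E\big[\|x_{t+1}\|^2\mid x_t\big]\le(1-\kappa\eta_t)\|x_t\|^2+R\eta_t^2.$$
Choose $\eta_t=2/(\kappa(t+t_0))$ with $t_0\ge2$. Let $\varsigma$ be the first exit time from this ball, and put $U_t=\|x_t\|^2\mathbf 1_{\{t\le\varsigma\}}$. For some $R_0\le R$ independent of $t_0$,
$$\mathbb E[U_{t+1}\mid\text{past}]\le\Big(1-\frac2{t+t_0}\Big)U_t+\frac{R_0}{(t+t_0)^2}.$$
Induction gives $\mathbb EU_t\le(R_0+t_0U_0)/(t+t_0)$. Moreover, $U_t+2R_0/(t+t_0)$ is a nonnegative supermartingale.

Its maximal inequality from time $0$ gives
$$\mathbb P(\varsigma<\infty)\le(U_0+2R_0/t_0)/\varrho^2.$$
This is at most $0.01$ for a polynomial $t_0$ and an inverse-polynomial $|x_0|$. The maximal inequality from time $t$ supplies the term $R/(t\varepsilon^2)$. □

### 3.3. A problem on which errors grow

Let the rule be leaky. Choose a nondegenerate compact interval $I'\subset I$ on which $\vartheta$ does not vanish. Set
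$$n=2k,\qquad \delta=|I'|/(2k),\qquad \lambda_l=\max I'-l\delta.$$
Call $\{2r-1,2r\}$ *block $r$*. There are $k$ blocks of directions, and the first $k/2$ are also blocks of neurons. Define
$$p_r=(u_{2r-1}+u_{2r})/\sqrt2,\qquad q_r=(u_{2r-1}-u_{2r})/\sqrt2,$$
$$N=\sum_{r=1}^k\big(P\,p_rp_r^T+4\,q_rq_r^T\big)+b\sum_{r=1}^{k-2}\big(p_rq_{r+2}^T+q_{r+2}p_r^T\big). \tag{12}$$
Here $b=\max\{2,\,132/\min_{I'}|\vartheta|\}$, and $P\ge b^2$ is a large constant chosen below.

Apart from four unpaired vectors, $N$ is a direct sum of $2\times2$ matrices on the planes $\operatorname{span}(p_r,q_{r+2})$. Consequently
$$2I_n\preceq N\preceq(P+4)I_n,\qquad z^*Nz\ge\tfrac34P|p_r^Tz|^2. \tag{13}$$
Take $E=N^{1/2}$, $B=N^{-1}$ and $A=N^{-1/2}\Lambda N^{-1/2}$. This pair has the spectral properties stated in Theorem 1(b), and from now on $R\le k^C$.

Let $x^{[r]}$ denote the variables of the two neurons in block $r$. For weights $\Omega_r>0$, put
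$$|x|_\Omega^2=\sum_r\Omega_r^{-2}|x^{[r]}|^2.$$

**Proposition 1.** *For a sufficiently large constant $P$ and all large even $k$, there are weights with $\Omega_1\ge4$ and $\Omega_{r+1}\ge4\Omega_r$ such that:*

1. *$\sup_\omega\|(\mathrm i\omega-J)^{-1}\|_\Omega\le R$.*
2. *There are a frequency $\omega_*$, a real vector $x^0=(Z^0,0,0)$ supported in the first neuron block with $|x^0|\le C$, and a functional $\ell$, such that*
$$|\ell((\mathrm i\omega_*-J)^{-1}x^0)|\ge c.$$
*The functional $\ell$ is a coordinate of $z_{k-1}$ or $z_k$, divided by $\Omega_{k/2}$.*

The two statements give matching upper and lower growth rates. This match will let us control the nonlinear terms.

*Proof.* Let $s=\mathrm i\omega$, $\omega>0$, and let $L$ be the strictly lower triangular part of $Z$. Equation (9) gives
$$L=\mathcal ML+\hat f,\qquad \hat f_j=(K_j^{-1}f_j)_{>j},\qquad |\hat f_j|\le Ck|f_j|.$$
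Column $j$ of $\mathcal ML$ is $(M_jv_j)_{>j}$, where $v_j$ is row $j$ of $L$. For statement 1 it suffices to bound $(1-\mathcal M)^{-1}$ by $R$.

We repeatedly use the following observation. If an operator maps row $j$ to column $j$ with norm at most $a$ for every $j$, then its norm is at most $a$ for any nondecreasing weights. Indeed, row $j$ of $L$ contains entries only from earlier columns.

Call an entry $L_{lj}$ *even* or *odd* according to the difference between the block numbers of $l$ and $j$. By (12), $\mathcal M$ preserves these two subspaces.

**Case I (even entries).** In this case $C_0$ denotes constants independent of $P$. Call the entries $L_{2r,2r-1}$ *inner* and the other even entries *outer*. An inner entry is an output of neuron $2r-1$ and an input of neuron $2r$. Hence the inner-to-inner part of $\mathcal M$ is zero.

Let $j$ lie in block $r$, let $z=M_jv$ for an even input with $|v|\le1$, and put $\pi=p_r^Tz$. The outer output is driven only by $b\pi q_{r+2}$. As in (11), its norm is at most $b|\pi|/2$.

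If $j=2r$, then $|\pi|\le|z_{\le j}|$. Equations (10) and (13) give
$$|\pi|\le C_0(1+\omega P)^{-1/2}.$$

Now suppose the input is outer, with $j$ either neuron of the block. For $\omega\ge1$, the same equations give $|\pi|\le C_0P^{-1/2}$ and $|z|\le C_0$.

For $\omega\le1$, the restriction of $z$ to blocks $r,r+2,\dots$ is driven only by $-sb(p_{r-2}^Tz)q_r$, which is absent if $r\le2$. Let $z(j)$ be coordinate $j$ of $z$. Applying Lemma 1 to this restriction gives
$$X^2:=|z(j)|^2+\omega P|\pi|^2\le C_0\omega|q_r^Tz|\le C_0\omega\big(|z(j)|+|\pi|\big).$$
Therefore $X\le C_0(\omega+\sqrt{\omega/P})\le C_0\sqrt\omega$. It follows that $|\pi|\le C_0P^{-1/2}$ and $|z(j)|\le C_0\sqrt\omega$. The inner output is at most $|z(j)|+\sqrt2|\pi|$.

Writing the output type first, we have proved
$$\|\mathcal M_{oo}\|\le\frac{C_0}{\sqrt P},\qquad \|\mathcal M_{io}\|\le C_0\sqrt{\omega+1/P},\qquad \|\mathcal M_{oi}\|\le\frac{C_0}{\sqrt{1+\omega P}}.$$
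Thus $\|\mathcal M_{oo}+\mathcal M_{oi}\mathcal M_{io}\|\le C_0/\sqrt P\le1/2$ for large $P$. Since $\mathcal M$ itself is bounded by $C$, elimination of the inner entries bounds $(1-\mathcal M)^{-1}$ by $C$.

**Case II (odd entries, $\omega\ge C_2\delta$).** Here $C_2$ is a large constant, chosen after $P$.

For $j$ in block $r$, restrict $K_j,Q_j$ to blocks of the opposite parity. Replace $\lambda_j$ by $\lambda_{2r}$, and replace both eigenvalues of each block $r'$ by $\lambda_{2r'}$. Call the results $\bar K_r,\bar Q_r$. By (R3), these replacements change the matrices by $O(\delta)$, uniformly in $\omega$.

Lemma 1 gives $\|K_j^{-1}\|\le C/\omega$. For large $C_2$, the same bound holds for $\bar K_r^{-1}$. With $\bar M_r=-\bar K_r^{-1}\bar Q_r$,
$$\bar M_r-M_j=-\bar K_r^{-1}\big[(\bar Q_r-Q_j)+(\bar K_r-K_j)M_j\big]=O(1/C_2).$$

The matrices $\bar K_r,\bar Q_r$ preserve the planes $\operatorname{span}(p_{r'},q_{r'+2})$ and the unpaired directions. Only the plane $\operatorname{span}(p_{r-1},q_{r+1})$ joins indices below $j$ to indices above $j$. The output map is therefore a bounded multiple of $q_{r+1}p_{r-1}^T$, with the same multiple for both neurons of block $r$.

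Let $\bar{\mathcal M}$ be the resulting operator on $L$. After two applications, the columns of block $r$ form a multiple of $q_{r+1}q_r^T$. The next application multiplies this matrix by $p_r$, giving zero. Hence $\bar{\mathcal M}^3=0$, and $(1-\bar{\mathcal M})^{-1}$ is bounded. For large $C_2$, a Neumann series bounds $(1-\mathcal M)^{-1}$ by $C$.

**Case III (odd entries, $\omega\le C_2\delta$).** Put $\gamma=\delta/s$ and $\vartheta_r=\vartheta(\lambda_{2r})$. For $j$ in block $r\ge2$ and $z=M_jv$, the rows of $K_jz=-Q_jv$ in block $r-1$ give
$$p_{r-1}^Tz=-\vartheta_r\,p_{r-1}^Tv+O(\delta)|v|.$$
By (11),
$$z_{>j}=\vartheta_r(p_{r-1}^Tv)\,o_j+O(\delta)|v|,\qquad o_j=\big(N'+\gamma\operatorname{diag}(l-j)\big)^{-1}b\,q_{r+1}, \tag{14}$$
where $N'$ is the restriction of $N$ to blocks $r+1,r+3,\dots$.

*The gain of one block.* In the basis $q_{r+1},p_{r+1},q_{r+3},p_{r+3},\dots$, the matrix inverted in (14) is tridiagonal. Its diagonal is
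$$4+m\gamma,\quad P+m\gamma,\quad 4+(m+4)\gamma,\quad P+(m+4)\gamma,\ \dots,$$
and its off-diagonal is $-\gamma/2,\ b,\ -\gamma/2,\ b,\dots$. Here $m=5/2$ for $j=2r-1$ and $m=3/2$ for $j=2r$.

Let $\varphi,\psi$ be the first two coordinates of $o_j$. Eliminating the others gives
$$\varphi=\frac b{4+m\gamma-\gamma^2/(4\Pi)},\qquad \psi=\frac{\gamma\varphi}{2\Pi}, \tag{15}$$
where $\Pi$ is the Schur complement at $p_{r+1}$. It is the value of the trailing quadratic form at a vector with first coordinate $1$. Since $\gamma$ is imaginary, (13) gives $\operatorname{Re}\Pi\ge3P/4$.

Pair the equation for $o_j$ with $o_j$ and take real and imaginary parts. This gives $4|\varphi|^2\le b|\varphi|$ and $|\gamma||o_j|^2\le b|\varphi|$. Therefore
$$|\varphi|\le b/4,\qquad |o_j|\le b/|\gamma|,\qquad |\psi|\le b/P. \tag{16}$$

The tail of $o_j$ solves a system of the same kind, with $m+4$ in place of $m$ and source $-b\psi q_{r+3}$. Successive $p$-coordinates thus shrink by a factor at most $b/P\le1/2$. At least $k/4$ blocks are present. Extending the solution by zeros to any longer chain therefore leaves a residual $O(2^{-k/4})$, and the inverse matrix has norm at most $1/2$.

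It follows that $\varphi,\psi$ converge, uniformly in $\gamma$, as the chain is lengthened. We may replace them by their limits at a cost $O(\delta)$. The limits are continuous in $\gamma$ and independent of $r$ and $k$. Denote them by $\varphi_1,\psi_1$ for $m=5/2$ and by $\varphi_2,\psi_2$ for $m=3/2$. Set
$$V(\gamma)=\frac12\begin{pmatrix}\varphi_1-\varphi_2&\varphi_1+\varphi_2\\ \psi_1-\psi_2&\psi_1+\psi_2\end{pmatrix}.$$

By (16), $|\det V|\le b^2/(4P)$. The smaller eigenvalue of $V$ therefore has modulus at most $b/(2\sqrt P)$. At $\gamma=-2\mathrm i$, equation (15) gives, as $P\to\infty$,
$$|\operatorname{tr}V|\longrightarrow\frac b2\left|\frac1{4-5\mathrm i}-\frac1{4-3\mathrm i}\right|=\frac b{5\sqrt{41}}>\frac b{33}.$$

Let $G$ be the supremum of the spectral radius of $V(\gamma)$ over the negative imaginary axis. Fix $P$ so large that Case I applies, $G\ge b/33$, and the smaller eigenvalue always has modulus at most $G/4$. Then
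$$|\vartheta_r|G\ge4,\qquad \|V(\gamma)^h\|\le CG^h\quad(h\ge0),$$
the second bound following from Schur triangularization.

The matrix $V(0)$ is nilpotent, and $V(\gamma)\to0$ as $|\gamma|\to\infty$. Hence $G$ is attained at some $\gamma_*\ne0$. Choose $C_2\ge1/|\gamma_*|$, and define
$$\omega_*=\delta/|\gamma_*|,\qquad \Omega_r=\prod_{r'\le r}|\vartheta_{r'}|G.$$

*The recursion.* Let $Y_r$ be the odd part of the columns of $L$ in block $r$. Put
$$S_r=\sum_{r'<r}|Y_{r'}|,\qquad \zeta_r=\big(q_r^TLp_{r-1},\ p_r^TLp_{r-1}\big)^T,\qquad \zeta_1=0.$$
Apply (14) to the two neurons of block $r$ and combine their columns. This gives
$$\begin{aligned}
|Y_r|&\le C|\zeta_r|+C\delta S_r+|\hat f^{[r]}|,\\
\zeta_{r+1}&=\vartheta_rV\zeta_r+O\big(\delta S_r+|\hat f^{[r]}|\big).
\end{aligned}\tag{17}$$

For the upper bound, put $U_r=\max_{r'\le r}|Y_{r'}|/\Omega_{r'}$. The weights grow geometrically, so $S_r\le C\Omega_rU_{r-1}$. Iterating (17) yields
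$$U_r\le C\sum_{r'}\frac{|\hat f^{[r']}|}{\Omega_{r'}}+C\delta\sum_{r'<r}U_{r'}.$$
Since $k\delta\le1$, Gronwall's inequality gives $U_r\le C\sqrt k\,|\hat f|_\Omega$. Together with Cases I and II, this proves statement 1.

For the lower bound, take $\gamma=\gamma_*$. Let $\zeta^+,\zeta^-$ be coordinates in an eigenbasis of $V$, with $\zeta^+$ corresponding to the eigenvalue of modulus $G$. Choose bounded $z_1,z_2$, supported on block $2$, so that $\zeta_2^+=1$ and $\zeta_2^-=0$. Set $f_j=K_jz_j$ for $j=1,2$, and set the other sources to zero.

For a sufficiently large constant $C_3$ and all large $k$, we claim that
$$|\zeta_r^-|\le|\zeta_r^+|,\qquad S_r\le C_3|\zeta_r^+|\qquad(r\ge2).$$
This holds for $r=2$. If it holds for $r$, then (17) gives
$$\begin{aligned}
|\zeta_{r+1}^+|&\ge(|\vartheta_r|G-CC_3\delta)|\zeta_r^+|\ge3|\zeta_r^+|,\\
|\zeta_{r+1}^-|&\le(|\vartheta_r|G/4+CC_3\delta)|\zeta_r^+|\le|\zeta_{r+1}^+|,\\
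S_{r+1}&\le(C_3+C+CC_3\delta)|\zeta_r^+|\le C_3|\zeta_{r+1}^+|.
\end{aligned}$$
This proves the claim. Multiplying the first inequalities and using $k\delta\le1$ gives $|\zeta_{k/2+1}^+|\ge c\,\Omega_{k/2}$.

The vector $\zeta_{k/2+1}$ involves four coordinates of $z_{k-1},z_k$. Choose one of them, and take the real or imaginary part of $Z^0=N^{-1}f$. This proves statement 2. □

### 3.4. Proof of Theorem 1(b)

Let $\|\cdot\|$ be the norm of Lemma 2 built from $|\cdot|_\Omega$. In this norm $e^{TJ}$ is a contraction. The functional of Proposition 1 satisfies
$$|\ell(x)|\le R\|x\|,\qquad |\ell(x)|\le2^{-k}|x|. \tag{18}$$

A block lower triangular matrix has operator norm in $|\cdot|_\Omega$ at most its ordinary Frobenius norm. Hence (R1) and (R2) imply, for $|x|,|x'|\le\varepsilon\le1/R$ and $\Delta=x-x'$,
$$\begin{aligned}
\|\bar F(x)-\bar F(x')-J\Delta\|&\le R\varepsilon\|\Delta\|,\\
\mathbb E\|F(x,\xi)-F(x',\xi)\|^2&\le R\|\Delta\|^2.
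\end{aligned}\tag{19}$$
The exponential weights cost nothing in these estimates. Below, $R$ is independent of $\varepsilon$, and $\varepsilon$ is finally chosen to be a sufficiently small power of $1/k$.

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $X$ of degree at most $d$ in Gaussian variables satisfies
$$\mathbb P\big(|X|\le a(\mathbb EX^2)^{1/2}\big)\le C_d\,a^{1/d}\qquad(a>0). \tag{20}$$

**Step 1: the samples excite the growing error.** Put $\Phi(T)=\ell(e^{TJ}x^0)$. Then $\Phi(0)=0$ and $|\Phi(T)|\le Re^{-T/R}$. By Proposition 1, its Fourier transform at $\omega_*$ has modulus at least $c$. Together with the mean value theorem, this gives times $T_2\le T_1\le R$ such that
$$|\Phi(T_1)|\ge1/R,\qquad |\Phi'(T_2)|\ge1/R. \tag{21}$$

Pad $Z^0$ with zero columns, and put
$$E_\rho=E(I_n+\rho Z^0),\qquad \Theta_\rho=(E_\rho^{-T}\Lambda E_\rho^{-1},\ E_\rho^{-T}E_\rho^{-1}).$$
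The solution for this pair is $\rho x^0$. Differentiating $\bar F(\rho x^0;\Theta_\rho)=0$ at $\rho=0$ gives
$$Jx^0=-\partial_\Theta\bar F[\dot\Theta]=-\mathbb E[F(0,\xi)\Psi(\xi)]. \tag{22}$$
Here $\Psi$ is the derivative of the Gaussian log density. The matrices $A,B$ have spectra bounded away from zero, so $|\dot\Theta|\le R$ and $\mathbb E\Psi^2\le R$.

Let $H(x)=\ell(e^{T_2J}x)$. As in the Cramér–Rao inequality, (21), (22) and Cauchy–Schwarz give $\operatorname{Var}H(F(0,\xi))\ge1/R$. By (R2),
$$\operatorname{Var}H(F(x,\xi))\ge1/R\qquad(|x|\le\varepsilon). \tag{23}$$

**Step 2: large steps.** Suppose $\eta_{t'}>\sqrt\varepsilon$ for some $t'>t$. Given $|x_{t'}|\le\varepsilon$, the polynomial $H(x_{t'+1})$ has standard deviation at least $\sqrt\varepsilon/R$. Remaining in the ball requires $|H(x_{t'+1})|\le R\varepsilon$. By (20), this has probability at most $R\varepsilon^c\le1/k$.

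We may therefore assume that all steps after $t$ are at most $\sqrt\varepsilon$.

**Step 3: replacing one sample.** Condition on $x_t$, with $|x_t|\le\varepsilon$. Run a second copy $x'$ in which $\xi_t$ is replaced by an independent $\xi_t'$ and all other samples are unchanged. Let $t_*>t$ be the first index with $\sum_{t<t'<t_*}\eta_{t'}\ge T_2$.

While both copies remain in the ball, their difference obeys
$$\Delta_{t'+1}=e^{\eta_{t'}J}\Delta_{t'}+\eta_{t'}(\beta_{t'}+\mathfrak m_{t'})\qquad(t'>t).$$
Here $\mathfrak m_{t'}$ is a martingale difference. By (19) and the expansion of $e^{\eta J}$,
$$\|\beta_{t'}\|\le R\sqrt\varepsilon\,\|\Delta_{t'}\|,\qquad \mathbb E\big[\|\mathfrak m_{t'}\|^2\mid\text{past}\big]\le R\|\Delta_{t'}\|^2.$$
Once either copy leaves the ball, continue the recursion with $\beta=\mathfrak m=0$.

Let $S=\max_{t<t'\le t_*}(\mathbb E\|\Delta_{t'}\|^2)^{1/2}$. Over this period, $\sum\eta_{t'}\le R$ and $\sum\eta_{t'}^2\le R\sqrt\varepsilon$. By contraction and orthogonality of martingale differences, the accumulated effect of $\beta$ and $\mathfrak m$ is at most $R\varepsilon^{1/4}S$ in $L^2$. For small $\varepsilon$ it follows that
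$$S\le2(\mathbb E\|\Delta_{t+1}\|^2)^{1/2}\le R\eta_t.$$
Consequently
$$\ell(\Delta_{t_*})/\eta_t=H(F(0,\xi_t))-H(F(0,\xi_t'))+\mathcal R,\qquad (\mathbb E\mathcal R^2)^{1/2}\le R\varepsilon^{1/4}.$$

If both copies stay in the ball through $t_*$, the left side has modulus at most $2\varepsilon$, by (18) and $\eta_t\ge2^{-k}$. In that case either $|\mathcal R|>\varepsilon^{1/8}$, or the difference of the two $H$ terms has modulus at most $2\varepsilon^{1/8}$. Chebyshev's inequality, (20) and (23) bound the total probability by $R\varepsilon^c$.

Conditionally on the shared samples, the two copies are independent and identically distributed. Jensen's inequality therefore gives
$$\mathbb P(x\text{ stays in the ball through }t_*)^2\le R\varepsilon^c\le k^{-2}.$$
This proves the first inequality in (8).

**Step 4: mean square error.** Suppose $\mathbb E|x_{t'}|^2\le\varepsilon^{10}$ for every $t'\ge t$. Each $x_{t'}$ then lies in the ball with probability at least $1/2$. By (23), $\mathbb E|x_{t'+1}|^2\ge\eta_{t'}^2/R$, so $\eta_{t'}\le\varepsilon^4$.

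Let $\varsigma\ge t$ be the first exit time. In the ball, $|\bar F(x)|\le R|x|$. Hence
$$\mathbb E|x_{\varsigma\wedge t_*}|\le\mathbb E|x_t|+R\sum_{t'=t}^{t_*-1}\eta_{t'}\mathbb E|x_{t'}|+R\Big(\sum_{t'=t}^{t_*-1}\eta_{t'}^2\Big)^{1/2}\le R\varepsilon^2.$$
Step 3 shows that the left side is at least $\varepsilon(1-1/k)$. This contradiction proves the second inequality in (8).

**Step 5: stored scatter matrices.** For (6), again replace sample $t$ by an independent copy. Then $x_t=x_t'$ and
$$\Theta_{t'}-\Theta_{t'}'=\Xi/t'\quad(t'\ge t),\qquad \Xi=(gg^T-g'g'^T,\ hh^T-h'h'^T).$$
By Doob's inequality for reverse martingales, both sequences of averages stay within $\varepsilon$ of $\Theta$ after time $t$, except with probability $R/(t\varepsilon^2)\le R\varepsilon^2$.

Put $t_*=t+\lceil T_1/\eta\rceil$. Up to this time, $t'/t=1+O(R\varepsilon^4)$. Suppose both states stay in the ball and both averages stay within $\varepsilon$ of $\Theta$. The argument for (19) gives
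$$\Delta_{t'+1}=e^{\eta J}\Delta_{t'}+\frac\eta t\,\partial_\Theta\bar F[\Xi]+\eta\,O(R\varepsilon)\big(\|\Delta_{t'}\|+|\Xi|/t\big).$$
Summing, and absorbing the small term as in Step 3, we obtain
$$t\,\ell(\Delta_{t_*})=\int_0^{T_1}\ell\big(e^{TJ}\partial_\Theta\bar F[\Xi]\big)\,dT+O(R\varepsilon|\Xi|).$$

The integral is a linear form in $\Xi$. By (22), its value at $\dot\Theta$ is $-\Phi(T_1)$, so its norm is at least $1/R$. The covariance of $\Xi$, on pairs of symmetric matrices, is bounded below by a positive constant. The integral is thus a Gaussian quadratic polynomial with $L^2$ norm at least $1/R$.

On the other hand, $t\le2^k$ and (18) bound the left side by $2\varepsilon$. Markov's inequality for $|\Xi|$ and (20) show that both copies stay in the ball with probability at most $R\varepsilon^c$. Jensen's inequality finishes the proof as in Step 3. □

## 4. Application to the learning algorithms

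### 4.1. The four algorithms are leaky

Properties (R1) and (R2) are immediate for (1)–(4). To first order,
$$E^T(Aw_j-\sigma_jBw_j)=(\Lambda-\lambda_jI_n)z_j-2\lambda_jZ_{jj}u_j,$$
$$w_i^TAw_j=\lambda_iZ_{ij}+\lambda_jZ_{ji},\qquad w_i^TBw_j=Z_{ij}+Z_{ji}\quad(i<j). \tag{24}$$
Taking $y_{ij}=\lambda_ia_{ij}$ in (3) and (4) gives Table 1. Every row satisfies (R3).

**Table 1.** Coefficients of the linearized rules.

| Algorithm | $\tau$ | $\mu$ | $\nu$ | Leak |
|---|---|---|---|---|
| 1, 2 | $0$ | $\lambda_i$ | $\lambda_j$ | $1$ |
| 3 | $1/\lambda_i$ | $\lambda_i$ | $\lambda_j$ | $1$ |
| 4 | $1/(\lambda_i+\lambda_j)$ | $\lambda_i^2/(\lambda_i+\lambda_j)$ | $\lambda_i\lambda_j/(\lambda_i+\lambda_j)$ | $1$ |

Theorem 1(b) therefore applies to all four, with eigenvalues equally spaced in, for example, $[1/4,1/2]$. Theorem 1(a) applies to the same algorithms on admissible commuting pairs, including PCA. The standard and generalized problems thus differ exponentially in the worst case.

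At $s=0$, the matrices $K_j$ are diagonal and $\mathcal M=0$. To first order, frozen errors do not cascade. An analysis in which the earlier neurons have stopped learning cannot detect the amplification.

### 4.2. Bounded gains do not help

Consider the wider family
$$\dot w_j=Aw_j-\sigma_jBw_j-\sum_{i<j}a_{ij}Bw_i,\qquad \tau\dot a_{ij}=\alpha\,w_i^TAw_j+\beta\,w_i^TBw_j-a_{ij},$$
whose gains $\alpha,\beta,\tau$ may depend on $(\hat\lambda_i,\hat\lambda_j)$. One may also use $Aw_i$ in place of $Bw_i$.

**Corollary 1.** *Every deflation rule in this family with bounded $\alpha$ is leaky, and so satisfies Theorem 1(b).*

*Proof.* By (24), $\mu-\nu=\alpha(\lambda_i-\lambda_j)$, with an extra factor $\lambda_i$ if $Aw_i$ is used. Letting the eigenvalues coincide gives $\vartheta\equiv1$. □

Within this family, a leak-free rule needs gains at least of the order of the inverse gap. Such gains suffice.

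### 4.3. A local correction

In (1)–(4), add to the correlation that drives deflation, namely $w_i^TAw_j$ or $w_i^TA\tilde w_j$, the term
$$\frac{\hat\lambda_j}{\hat\lambda_i-\hat\lambda_j}\;w_j^T(A-\hat\lambda_iB)w_i. \tag{25}$$
Away from the solution, the denominator may be clipped below at $\delta/2$. The online form of (25) is
$$\frac{\hat\lambda_j}{\hat\lambda_i-\hat\lambda_j}\Big[(w_i^Tg)(w_j^Tg)-\hat\lambda_i(w_i^Th)(w_j^Th)\Big].$$
In (1) and (2), independent samples are used for repeated factors of $A$ or $B$. The added term involves only signals at neurons $i$ and $j$, so (3) and (4) remain local.

**Corollary 2.** *The four corrected algorithms are leak-free and satisfy Theorem 1(a) on every admissible pair.*

*Proof.* The mean of the added term vanishes at the solution. Its derivatives are polynomially bounded on a ball of radius $c\delta$. By (24), its linearization is
$$\frac{\lambda_j}{\lambda_i-\lambda_j}\big[\lambda_iZ_{ij}+\lambda_jZ_{ji}-\lambda_i(Z_{ij}+Z_{ji})\big]=-\lambda_jZ_{ji}.$$
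Thus $\tau$ and $\mu$ are unchanged, while $\nu\equiv0$. □

The term (25) is zero for every $w_j$ when $w_i=e_i$ and $\hat\lambda_i=\lambda_i$. The correction therefore preserves the mean dynamics of sequential learning with exact predecessors.

## 5. Conclusion

For the deflation rules of Section 2.3 with Gaussian samples, the leak determines whether all neurons can settle together efficiently. On admissible pairs: (i) leak-free rules settle from a nearby start after polynomially many samples; (ii) every leaky rule has well-conditioned problems on which settling requires exponentially small steps; (iii) this obstruction disappears when the scatter matrices commute; and (iv) one local term removes it from the four algorithms considered.

The positive result is local, and does not establish polynomial convergence from a random start. The negative result is a worst-case statement with large, unoptimized constants. It concerns settling and error bounds valid at all later times, rather than the error at one preselected stopping time or that of averaged iterates. Neuron-dependent step sizes, deflation whose strength vanishes with the gap, and normalization on the Euclidean sphere as in Gemp et al. (2023) lie outside the class treated here.

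## References

Bhatia, K., Pacchiano, A., Flammarion, N., Bartlett, P.L., Jordan, M.I., 2018. Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 233–248.

Chatterjee, C., Roychowdhury, V.P., 1997. An adaptive stochastic approximation algorithm for simultaneous diagonalization of matrix sequences with applications. IEEE Trans. Pattern Anal. Mach. Intell. 19 (3), 282–287.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J., 2018. Double/debiased machine learning for treatment and structural parameters. Econometrics J. 21, C1–C68.

Deissler, R.J., 1985. Noise-sustained structure, intermittency, and the Ginzburg–Landau equation. J. Stat. Phys. 40, 371–395.

Demir, G.K., Ozmehmet, K., 2005. Online local learning algorithms for linear discriminant analysis. Pattern Recognition Lett. 26, 421–431.

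Fisher, R.A., 1936. The use of multiple measurements in taxonomic problems. Ann. Eugenics 7, 179–188.

Gemp, I., Chen, C., McWilliams, B., 2023. The symmetric generalized eigenvalue problem as a Nash equilibrium. Internat. Conf. on Learning Representations. arXiv:2206.04993.

Kung, S.Y., Diamantaras, K.I., Taur, J.S., 1994. Adaptive principal component extraction (APEX) and applications. IEEE Trans. Signal Process. 42 (5), 1202–1217.

Leen, T.K., 1991. Dynamics of learning in recurrent feature-discovery networks. Advances in Neural Information Processing Systems 3.

Liao, F., Kim, J.L., Barnum, C., Kyrillidis, A., 2024. On the error-propagation of inexact Hotelling's deflation for principal component analysis. Internat. Conf. on Machine Learning. arXiv:2310.04283.

Liao, F., Su, W., Kyrillidis, A., 2025. Provable model-parallel distributed principal component analysis with parallel deflation. arXiv:2502.17615.

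Lipshutz, D., Lipshutz, R.J., 2026. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Sanger, T.D., 1989. Optimal unsupervised learning in a single-layer linear feedforward neural network. Neural Networks 2, 459–473.

Swaroop, D., Hedrick, J.K., 1996. String stability of interconnected systems. IEEE Trans. Automat. Control 41 (3), 349–357.

Xu, D., Principe, J.C., Wu, H., 1998. Generalized eigendecomposition with an online local algorithm. IEEE Signal Process. Lett. 5 (11), 298–301.
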